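# Without chaining: A short proof of the central limit theorem for dense-sparse functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** When two samples of curves are recorded at different resolutions, the difference of their mean functions can be estimated by smoothing residuals on the coarser grid. Wilk and Holzmann (2026) showed that this estimator is asymptotically Gaussian in the space of continuous functions. Their proof relies on the Jain–Marcus central limit theorem for the curves and on a bound for the observational errors that comes from Dudley's entropy integral. We replace both by one elementary inequality, proved in full by bounding a Hölder seminorm by half of itself plus an integrable term. The same inequality controls the effect of smoothing the curves. The resulting proof is self-contained, covers the theorem at full strength, and uses no chaining, entropy or symmetrization.

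**Keywords:** functional central limit theorem, Hölder continuity, linear smoothers, supremum norm, two-sample problem

## 1 Introduction

Functional data from different periods or sources often come on different grids, as with temperatures that were once recorded hourly and are now recorded every ten minutes. Uniform confidence bands for the change in the mean curve then require a limit theorem that accounts for both discretizations and for observational errors. Such a theorem is the main result of Wilk and Holzmann (2026). This note gives an elementary proof of it.

For a single sample, Degras (2011) obtained asymptotic normality of local linear mean estimates in the supremum norm. Berger et al. (2024) treat general linear smoothers, using the functional central limit theorem of Pollard (1990) for the processes and Dudley's entropy bound for the errors. Cai et al. (2024) proposed estimating a difference of mean functions from residuals. For the residual-based estimator, Wilk and Holzmann (2026) avoid triangular arrays by letting the smoothers act on the averaged processes. Their proof, the simplest we know of, has three probabilistic ingredients: the theorem of Jain and Marcus (1975), the error bound of Berger et al. (2024), and an equicontinuity lemma showing that smoothing preserves the weak limit.

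We keep their operator formulation and replace all three ingredients by consequences of one inequality, Lemma B.1. The point is that the random functions involved are finite sums of Hölder functions. Their Hölder seminorms are therefore already known to be finite, and only a uniform bound is missing. One application of the triangle inequality gives an estimate of the form $K\le K/2+A$ for such a seminorm $K$, and hence $K\le 2A$. The only results on weak convergence that we need are the multivariate central limit theorem, Prokhorov's theorem and Slutsky's lemma.

The devices we combine have earlier sources. Controlling increments by a double integral is due to Garsia et al. (1970), and Lemma B.1 is an inequality of their type. Related methods were applied to central limit theorems by Heinkel (1977) and, in Hölder spaces, by Ostrovsky and Sirota (2014). Absorbing a finite seminorm into the left-hand side is familiar from Schauder estimates, see Gilbarg and Trudinger (2001, Chapter 6). The exponential inequality that takes the place of symmetrization is Lemma 2.1 of Bercu and Touati (2008), which we reprove in two lines.

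Section 2 introduces the model and states the theorem, and Section 3 discusses the scope of the argument. Appendix A lists the technical assumptions, and Appendix B contains the complete proof.

## 2 The dense-sparse two-sample problem

We use the model of Wilk and Holzmann (2026),

$$
\begin{aligned}
Y^{[s]}_{i,j}&=\mu^{[s]}(t^{[s]}_j)+Z^{[s]}_i(t^{[s]}_j)+\epsilon^{[s]}_{i,j}, && i=1,\dots,n,\quad j=1,\dots,p,\\
Y^{[d]}_{k,l}&=\mu^{[d]}(t^{[d]}_l)+Z^{[d]}_k(t^{[d]}_l)+\epsilon^{[d]}_{k,l}, && k=1,\dots,m,\quad l=1,\dots,p_d,
\end{aligned}\tag{1}
$$

with deterministic design points in $[0,1]$. The superscripts mark the sparse and the dense sample, and the target is $\delta=\mu^{[s]}-\mu^{[d]}$. A bar denotes the average over the curves of a sample.

### 2.1 Estimation from residuals

Given deterministic weights $w_j^{[s]}$ with bandwidth $h$ and $w_l^{[d]}$ with bandwidth $h_d$, set

$$
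\hat\mu^{[d]}(t)=\sum_{l=1}^{p_d}w^{[d]}_l(t)\,\bar Y^{[d]}_l,\qquad
\hat\delta(t)=\sum_{j=1}^{p}w^{[s]}_j(t)\,\big(\bar Y^{[s]}_j-\hat\mu^{[d]}(t^{[s]}_j)\big).\tag{2}
$$

The difference may be smoother than the individual means. In terms of the Hölder classes of Appendix A, we suppose that

$$
\mu^{[s]},\mu^{[d]}\in\mathcal H(\alpha;M),\qquad \delta\in\mathcal H(\alpha_\delta;M_\delta),\qquad \alpha_\delta\ge\alpha>0.\tag{3}
$$

### 2.2 Asymptotic normality

**Assumption 1** (Processes and errors). The two samples are independent, and the following holds in each of them.

The processes $Z_i$ are i.i.d., centered and square-integrable, with covariance kernel $\Gamma^{[s]}$, respectively $\Gamma^{[d]}$. For constants $\beta\in(0,1]$ and $\kappa<\infty$ there are random variables $V_i$ with $\mathbb E V_i^2\le\kappa$ such that almost surely

$$|Z_i(t)-Z_i(s)|\le V_i\,|t-s|^\beta\qquad\text{for all }s,t\in[0,1].$$

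The errors are independent, centered and have uniformly bounded sub-Gaussian norms. That is, for some $\sigma>0$ we have $\mathbb E\exp(y\,\epsilon_{i,j})\le \exp(\sigma^2y^2/2)$ for all $y\in\mathbb R$ and all $i,j$.

**Theorem 1** (CLT for the residual-based estimator). *In model (1) assume (3) and Assumption 1. Let the sparse and the dense weights satisfy Assumption A.1 with degrees $\lceil\alpha_\delta\rceil-1$ and $\lceil\alpha\rceil-1$, respectively. Suppose that, as $n\to\infty$, we have $n/m\to\lambda\in[0,\infty)$ and*

$$
\sqrt n\,h^{\alpha_\delta}\to0,\qquad \sqrt n\,h_d^{\alpha}\to0,\qquad \frac{\log(e/h)}{p\,h}\to0,\qquad\frac{\log(e/h_d)}{p_d\,h_d}\to0.\tag{4}
$$

*Then*

$$
\sqrt n\,(\hat\delta-\delta)\overset{D}{\longrightarrow}\mathcal G\big(0,\Gamma^{[s]}+\lambda\,\Gamma^{[d]}\big)\qquad\text{in }C[0,1],\tag{5}
$$

*where $\mathcal G(0,\Gamma)$ is a centered Gaussian process with continuous paths and covariance kernel $\Gamma$.*

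**Remark 2** (The original statement). Theorem 1 of Wilk and Holzmann (2026) has $p,p_d\to\infty$ and, for some $\eta,c_1,c_2>0$, bandwidths in the ranges

$$
\frac{c_1(\log p)^{1+\eta}}{p}\le h\le\frac{c_2}{n^{1/(2\alpha_\delta)}(\log p)^{\eta}},\qquad
\frac{c_1(\log p_d)^{1+\eta}}{p_d}\le h_d\le\frac{c_2}{n^{1/(2\alpha)}(\log p_d)^{\eta}},
$$

together with growth conditions on $p$ and $p_d$ that make these ranges non-empty. Then $h\ge e/p$ for large $n$, so that

$$
\sqrt n\,h^{\alpha_\delta}\le c_2^{\alpha_\delta}(\log p)^{-\eta\alpha_\delta}\to0,\qquad \frac{\log(e/h)}{p\,h}\le c_1^{-1}(\log p)^{-\eta}\to0.
$$

The same calculation applies to $h_d$, and (4) follows. Their two conclusions, for $n=o(m)$ and for $n\simeq m$, are the cases $\lambda=0$ and $\lambda>0$ of (5). Their remaining hypotheses, namely fourth moments of the processes, $p\lesssim p_d$, and independence between errors and processes, are not needed. Hence Theorem 1 contains their theorem.

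The proof in Appendix B compares $\hat\delta$ with

$$\tilde\delta=\delta+\bar Z^{[s]}-\bar Z^{[d]},\tag{6}$$

the difference of the sample means of fully observed, error-free curves. We show that the Hölder seminorm of order $\beta/2$ of $\sqrt n(\tilde\delta-\delta)$ has bounded expectation. This gives tightness. It also allows the error from smoothing the random curves to be bounded in the same way as the bias.

## 3 Conclusion and discussion

The two stochastic terms in Theorem 1 pose different problems. The increments of the processes only have second moments of order $|t-s|^{2\beta}$, which is too weak for Kolmogorov's tightness criterion if $\beta\le1/2$. The smoothed errors have light tails, but oscillate on the shrinking scale $h$. Lemma B.1 covers both, because it allows a random correction in the exponent and a scale parameter. It also gives the finite-sample bound (B.7) on $\hat\delta-\tilde\delta$.

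The lemma is short because it presupposes Hölder paths and gives up half of their exponent, neither of which matters for Theorem 1. It does not yield the Jain–Marcus theorem under general entropy conditions. Further, Wilk and Holzmann (2026) note that their argument extends to time series if a central limit theorem in $C[0,1]$ is assumed for the processes. That extension is separate from the theorem proved here, and for it their equicontinuity lemma remains the appropriate tool.

## Appendix A: Smoothness classes and assumptions on the weights

For $a>0$, $k=\lceil a\rceil-1$ and a $k$ times differentiable function $f$ on $[0,1]$, let

$$
|f|_a=\sup_{s\ne t}\frac{|f^{(k)}(t)-f^{(k)}(s)|}{|t-s|^{a-k}}.
$$

The class $\mathcal H(a;M)$ consists of those $f$ with $|f|_a\le M$ and $\|f^{(r)}\|_\infty\le M$ for $r=0,\dots,k$.

The following conditions are the weight and design assumptions of Wilk and Holzmann (2026), stated for one sample. For the dense sample, replace $(p,h)$ by $(p_d,h_d)$.

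**Assumption A.1** (Weights of degree $q$). There are positive constants $c,p_0,C_1,C_2,C_3$ and $h_0\le1$ such that for all $p\ge p_0$, $h\in(c/p,h_0]$ and $s,t\in[0,1]$:

- **(W1)** $\sum_j w_j(t)=1$ and $\sum_j w_j(t)(t_j-t)^r=0$ for $r=1,\dots,q$.
- **(W2)** $w_j(t)=0$ if $|t_j-t|>h$.
- **(W3)** $|w_j(t)|\le C_1/(ph)$.
- **(W4)** $|w_j(t)-w_j(s)|\le C_2\,(ph)^{-1}\min(|t-s|/h,1)$.
- **(D)** At most $C_3\,ph$ of the weights $w_1(t),\dots,w_p(t)$ are nonzero.

By (W3) and (D), $\sum_j|w_j(t)|\le C_4:=C_1C_3$.

## Appendix B: Proofs

The letter $C$ denotes constants that depend only on the constants in the assumptions and on an upper bound for $n/m$.

### B.1 Auxiliary results

**Lemma B.1** (Increments of a Hölder process). *Let $b,h\in(0,1]$ and $\rho(s,t)=\min(|t-s|/h,1)$. Let $X$ be a process on $[0,1]$ with $|X|_b<\infty$ almost surely, and let $U\ge0$ be an integrable random variable such that*

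$$
\mathbb E\exp\Big(\frac{X(t)-X(s)}{\rho(s,t)^b}-U\Big)\le1\qquad\text{for all }s\ne t.\tag{B.1}
$$

*Then*

$$
K:=\sup_{s\ne t}\frac{|X(t)-X(s)|}{\rho(s,t)^{b/2}}\qquad\text{satisfies}\qquad \mathbb E K\le 2\,\mathbb E U+4\log(1/h)+18/b.
$$

*Proof.* Put

$$
Q(u,v)=\frac{|X(v)-X(u)|}{\rho(u,v)^b},\qquad L=\log\int_0^1\!\!\int_0^1e^{Q(u,v)}\,\mathrm du\,\mathrm dv\ \ge 0.
$$

Since $|t-s|\le\rho(s,t)\le1$, both $K$ and $L$ are at most $|X|_b$, and thus almost surely finite. Using (B.1) for both orders of the two points, Fubini's theorem gives $\mathbb E e^{L-U}\le2$. As $1+L-U\le e^{L-U}$, we obtain

$$\mathbb E L\le\mathbb E U+1.\tag{B.2}$$

Now fix a path with $|X|_b<\infty$ and points $s<t$, and set

$$x=\rho(s,t),\qquad\theta=16^{-1/b},\qquad\ell=\theta hx\le(t-s)/16.$$

Let $(u,v)$ minimize the continuous function $Q$ on the square $[s,s+\ell]\times[t-\ell,t]$. Then $\ell^2e^{Q(u,v)}\le e^L$. Moreover $\rho(u,v)\le x$, while $\rho(s,u)$ and $\rho(v,t)$ are at most $\theta x$. The triangle inequality along $s,u,v,t$ therefore gives

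$$
|X(t)-X(s)|\le 2K(\theta x)^{b/2}+x^b\big(L+2\log(1/\ell)\big).
$$

Divide by $x^{b/2}$. We have $x\le 1$, $2\theta^{b/2}=1/2$, $2\log(1/\theta)\le6/b$ and $2x^{b/2}\log(1/x)\le 4/(eb)\le2/b$. Taking the supremum over $s<t$ thus yields

$$
K\le K/2+L+2\log(1/h)+8/b.
$$

Since $K$ is finite, $K\le2L+4\log(1/h)+16/b$, and the claim follows from (B.2). $\square$

We next consider either one of the two samples. We drop the superscripts and write $n,p,h$ for its size, number of design points and bandwidth. Define the smoothing operator and the smoothed errors by

$$
(\mathcal Sf)(t)=\sum_{j=1}^pw_j(t)f(t_j),\qquad N(t)=\sum_{j=1}^pw_j(t)\,\bar\epsilon_j.
$$

Part i) below is the standard bias estimate, and the bound in iii) is the one that Berger et al. (2024) obtain from Dudley's inequality.

**Lemma B.2** (Bounds for a single sample). *Impose Assumption 1 and Assumption A.1 with degree $q$, and let $p\ge p_0$ and $h\in(c/p,h_0]$. Then:*

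*i) $\|\mathcal Sf\|_\infty\le C_4\|f\|_\infty$, and $\|\mathcal Sf-f\|_\infty\le C_4\,|f|_a\,h^a$ whenever $0<a\le q+1$ and $|f|_a<\infty$.*

*ii) $\mathbb E\,|\bar Z|_{\beta/2}\le C\,n^{-1/2}$.*

*iii) $\mathbb E\,\|N\|_\infty\le C\,\big(\log(e/h)/(nph)\big)^{1/2}$.*

*Proof.* **Ad i)** The first bound follows from $\sum_j|w_j(t)|\le C_4$. Let $P$ be the Taylor polynomial of $f$ at $t$ of degree $\lceil a\rceil-1\le q$, so that $|f(u)-P(u)|\le|f|_a\,|u-t|^a$. By (W1),

$$(\mathcal Sf)(t)-f(t)=\sum_jw_j(t)\big(f(t_j)-P(t_j)\big),$$

and (W2) gives the second bound.

**Ad ii)** For all real $y$,

$$
e^{y-y^2/2}\le\frac1{1-y+y^2/2}\le1+y+y^2/2,
$$

because $e^z\ge1+z$ and the two positive quadratics have product $1+y^4/4$. Hence every centered, square-integrable $\xi$ satisfies

$$
\mathbb E\,e^{\xi-\xi^2/2}\le1+\mathbb E\xi^2/2\le e^{\mathbb E\xi^2/2}.\tag{B.3}
$$

For $s\neq t$, the variables $\xi_i=(Z_i(t)-Z_i(s))/(\sqrt n\,|t-s|^\beta)$ are independent and centered, and

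$$
\frac12\sum_{i=1}^n\big(\xi_i^2+\mathbb E\xi_i^2\big)\le U:=\frac1{2n}\sum_{i=1}^n\big(V_i^2+\mathbb EV_i^2\big),\qquad\mathbb EU\le\kappa.
$$

Multiplying (B.3) over $i$ gives $\mathbb E\exp(\sum_i\xi_i-U)\le1$. This is (B.1) for $X=\sqrt n\,\bar Z$ with $b=\beta$ and scale $1$, that is, with $\rho(s,t)=|t-s|$. Also $|X|_\beta\le n^{-1/2}\sum_iV_i<\infty$. Lemma B.1 yields $\mathbb E|X|_{\beta/2}\le2\kappa+18/\beta$.

**Ad iii)** Let $\Lambda=\log(e/h)\ge1$ and $X=(nph\Lambda)^{1/2}N$, which has Lipschitz paths by (W4). We use Lemma B.1 with $b=1$ and with the bandwidth $h$ as the scale. By (D), at most $2C_3ph$ of the differences $w_j(t)-w_j(s)$ are nonzero. Since the errors are independent and sub-Gaussian, (W4) gives

$$
\log\mathbb E\exp\Big(\frac{X(t)-X(s)}{\rho(s,t)}\Big)\le\frac{\sigma^2ph\Lambda}{2}\sum_{j=1}^p\Big(\frac{w_j(t)-w_j(s)}{\rho(s,t)}\Big)^2\le\sigma^2C_2^2C_3\,\Lambda.
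$$

Thus (B.1) holds with the constant $U=\sigma^2C_2^2C_3\Lambda$, and so $\mathbb EK\le C\Lambda$. The errors have variance at most $\sigma^2$, so (W3) and (D) give $\mathbb EX(0)^2\le\sigma^2C_1^2C_3\Lambda$. Since $\rho\le1$, we have $\|X\|_\infty\le|X(0)|+K$. Therefore $\mathbb E\|X\|_\infty\le C\Lambda$, which is the assertion. $\square$

### B.2 Proof of Theorem 1

By (4), $h,h_d\to0$ and $ph,\,p_dh_d\to\infty$, so Lemma B.2 applies to both samples for large $n$. With $\tilde\delta$ from (6), let

$$G_n=\sqrt n\,(\tilde\delta-\delta)=\sqrt n\,\bar Z^{[s]}-\sqrt{n/m}\,\sqrt m\,\bar Z^{[d]}.$$

Lemma B.2, ii) and the identity $\mathbb EG_n(0)^2=\Gamma^{[s]}(0,0)+(n/m)\Gamma^{[d]}(0,0)$ give

$$
\mathbb E\big(|G_n(0)|+|G_n|_{\beta/2}\big)\le C.\tag{B.4}
$$

*The limit of $G_n$.* For each $B>0$ the set $\{f:|f(0)|+|f|_{\beta/2}\le B\}$ is compact in $C[0,1]$ by the Arzelà–Ascoli theorem. Hence $(G_n)$ is tight by (B.4) and Markov's inequality. By Prokhorov's theorem, every subsequence has a further subsequence that converges weakly in $C[0,1]$.

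By the multivariate central limit theorem and the independence of the samples, each such limit has centered Gaussian finite-dimensional distributions with covariance kernel $\Gamma^{[s]}+\lambda\Gamma^{[d]}$. These distributions determine its law on $C[0,1]$. Thus the continuous process in (5) exists, and $G_n$ converges to it in distribution.

*The remainder.* Write $I$ for the identity operator, and set

$$
R:=\hat\mu^{[d]}-\mu^{[d]}-\bar Z^{[d]}=(\mathcal S^{[d]}-I)\mu^{[d]}+(\mathcal S^{[d]}-I)\bar Z^{[d]}+N^{[d]}.\tag{B.5}
$$

The $j$-th residual in (2) equals $\tilde\delta(t_j^{[s]})+\bar\epsilon^{[s]}_j-R(t_j^{[s]})$, so that

$$
\hat\delta-\tilde\delta=(\mathcal S^{[s]}-I)\delta+n^{-1/2}(\mathcal S^{[s]}-I)G_n+N^{[s]}-\mathcal S^{[s]}R.\tag{B.6}
$$

In (B.5) and (B.6) we apply Lemma B.2, i) with $a=\alpha_\delta$ to $\delta$, with $a=\alpha$ to $\mu^{[d]}$, and with $a=\beta/2$ to the paths of $G_n$ and $\bar Z^{[d]}$. The seminorms of these paths are bounded in expectation by (B.4) and part ii), and the terms $N^{[s]}$ and $N^{[d]}$ by part iii). Since $\|\mathcal S^{[s]}R\|_\infty\le C_4\|R\|_\infty$ and $n/m$ is bounded, we obtain

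$$
\sqrt n\;\mathbb E\|\hat\delta-\tilde\delta\|_\infty\le C\bigg(\sqrt n\,\big(h^{\alpha_\delta}+h_d^{\alpha}\big)+h^{\beta/2}+h_d^{\beta/2}+\sqrt{\frac{\log(e/h)}{p\,h}}+\sqrt{\frac{\log(e/h_d)}{p_d\,h_d}}\bigg).\tag{B.7}
$$

The right-hand side tends to zero by (4). Thus $\sqrt n(\hat\delta-\delta)$, which has continuous paths by (W4), differs from $G_n$ by a term whose supremum norm tends to zero in probability. By Slutsky's lemma the two sequences have the same weak limit, which proves (5). $\square$
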